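\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\sh}{\mathrm{shadow}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the asymptotic unbiasedness of\\ quantum information criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To choose among parametric models of a quantum state, one needs to estimate how well each fitted model describes the true state.
Yano and Yamamoto introduced three information criteria for this purpose, one built on the log-likelihood and two on the classical shadow.
Their main result is that, from $n$ measurements, each criterion estimates the quantum cross entropy, up to a model-independent constant, with bias $o(1/n)$.
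Their derivation treats the two kinds of estimator separately and passes through asymptotic normality.
We give one short proof for all three criteria.
It consists of a deterministic expansion in a single bounded sample mean, whose leading term has expectation exactly zero for every $n$.
No limit distribution is needed.
The proof also justifies the passage to expectations, which the original derivation leaves implicit.
A one-qubit example shows that the integrability condition used in this passage cannot be omitted.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

A density matrix on many qubits has too many entries to be measured one by one.
In practice it is estimated within a parametric family, and the family itself has to be chosen from the data.
The quality of the fit is a poor guide to this choice, because it is evaluated on the data that were used for fitting.

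In classical statistics, the criteria of Akaike (AIC) \cite{Akaike} and Takeuchi (TIC) \cite{Takeuchi} correct this optimism by a penalty.
AIC has been applied to the outcome distribution of a fixed quantum measurement, for example in Refs.~\cite{Usami,Yin}.
Yano and Yamamoto \cite{YY} proposed to assess the fitted state itself, through the quantum relative entropy.
They obtained the criterion $\mathrm{QAIC}_\LL$ from the log-likelihood, and the criteria $\mathrm{QTIC}_\sh$ and $\mathrm{QAIC}_\sh$ from the classical shadow \cite{HKP}.
A Bayesian criterion for singular models was later derived in Ref.~\cite{YMY} by resolution of singularities.

The derivation in Ref.~\cite{YY} takes two estimators through consistency and asymptotic normality, evaluates three bias terms for each, and then substitutes consistent estimators for the unknown matrices.
Along the way, the covariance of a limit distribution is used as the limit of the covariances, and limits in probability are used as limits of expectations.
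A complete proof along these lines would also have to supply uniform integrability.

In this paper we prove the same formulas more directly.
The starting point is that, on a finite-dimensional system, both objective functions are \emph{linear in one bounded sample mean}.
The estimator and the penalty then depend on the data only through the deviation $\delta$ of this mean from its expectation.
We can therefore replace the stochastic limit $n\to\infty$ by the ordinary limit $\delta\to0$.
In that limit the error of each criterion is, to the required order, a quadratic polynomial in $\delta$ with mean zero.
Hoeffding's inequality removes the samples on which $\delta$ is not small.
We need no central limit theorem, Slutsky's theorem, uniform law of large numbers or separate moment bound for $\sqrt n(\hat\theta-\theta_0)$, and the argument is carried out only once.

Section~\ref{sec:classical} recalls the known derivations and the ideas that we take from them.
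Section~\ref{sec:quantum} states the results, for the log-likelihood in Section~\ref{sec:LL} and for the classical shadow in Section~\ref{sec:shadow}.
Section~\ref{sec:demo} works out an example, and Section~\ref{sec:conclusion} gives a summary.
The whole proof is contained in Appendices~\ref{app:bias} and~\ref{app:conv}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classical derivations of AIC and TIC}\label{sec:classical}

For a classical model with $p$ parameters, let $I$ be the covariance of the score and $J$ the negative Hessian of the expected log-likelihood, both at the best parameter.
On average, the maximized log-likelihood exceeds the log-likelihood of the fitted model on a fresh sample by approximately $\Tr(IJ^{-1})$.
TIC estimates this trace from the data.
AIC uses its value $p$ for a model that contains the true distribution.

The textbook derivation \cite{KK08}, which Ref.~\cite{YY} follows, splits the excess into three terms and applies asymptotic normality to two of them.
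It yields the mean of a limit distribution, as is made explicit in Ref.~\cite{MUH}.
Convergence of the means themselves is a further problem, studied for autoregressions by Findley and Wei \cite{FW}.
General estimators and losses can be treated by influence-function expansions \cite{KK96,ILW}.
A correction of the same form as Eq.~\eqref{eq:biasLL} below appears in the work of Shimodaira and Maeda on missing data \cite{SM}.

Our proof shares its Taylor expansion with these derivations, but its organization comes from two older ideas.
The first is to regard a multinomial maximum likelihood estimator as a deterministic function of the observed frequencies, as in Birch's proof of the Pearson--Fisher theorem \cite{Birch}.
The second is Cram\'er's method for the mean of a function of sample moments \cite[Section 27.7]{Cramer}, in which one expands near the population value and bounds the probability of being elsewhere.
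What we add is a common linear form for the two quantum estimators, to which these ideas apply together, and a localization argument that allows for snapshots that are not positive.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Unbiasedness of the quantum information criteria}\label{sec:quantum}

Let $\rho$ be a state on a finite-dimensional Hilbert space, and let $\{\sigma(\theta):\theta\in\Theta\subset\mathbb R^p\}$ be a family of invertible states.
The quantity to be estimated is the negative quantum cross entropy
\[
  S(\theta)=\Tr\bigl(\rho\log\sigma(\theta)\bigr)
\]
at the fitted parameter.
For the parameter $\theta_0$ specified below, we write
\[
  J_Q=-\nabla^2S(\theta_0),\qquad
  \hat J_{Q;ij}(\theta)=-\Tr\bigl(\sigma(\theta)\,\partial_i\partial_j\log\sigma(\theta)\bigr).
\]

In both approaches, the objective function has the form
\begin{equation}\label{eq:linear}
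  \ell(\theta)=\sum_{\alpha=1}^n\ip{T_\alpha}{L(\theta)} .
\end{equation}
Here $T_1,\dots,T_n$ are i.i.d.\ vectors in a Euclidean space of dimension $d$, bounded in norm by a constant $K$, and $L$ is a deterministic map.
The estimator $\hat\theta$ is a measurable choice of maximizer of $\ell$.
If there is no maximizer, any value in $\Theta$ may be assigned.
We put
\[
  \mu=\E T_1,\qquad
  \delta=\frac1n\sum_{\alpha=1}^nT_\alpha-\mu,\qquad
  \eta(\theta)=\ip{\mu}{L(\theta)},
\]
\[
  s_\alpha=\nabla\ip{T_\alpha}{L(\theta)}\big|_{\theta=\theta_0},\qquad
  I=\E[s_1s_1^{\mathsf T}],\qquad
  J=-\nabla^2\eta(\theta_0).
\]
Hoeffding's inequality \cite{Hoeffding}, applied to each coordinate, gives
\begin{equation}\label{eq:hoeffding}
  \Pr(|\delta|>r)\le 2d\exp\bigl(-nr^2/(2dK^2)\bigr)\qquad(r>0).
\end{equation}
Each criterion has the form $-2\ell(\hat\theta)+2\hat b$, and we call $\hat b$ its penalty.
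If a matrix to be inverted in $\hat b$ is singular, any convention may be used.

Ref.~\cite{YY} assumes regularity without listing the conditions.
We use the following ones.
\begin{enumerate}
\item[(R1)] $\theta_0$ is an interior point of $\Theta$, $\sigma$ is $C^2$ near $\theta_0$, and $J$ is positive definite.
\item[(R2)] $\theta_0$ maximizes $\eta$, and $\eta(\theta)\to\eta(\theta_0)$ only if $\theta\to\theta_0$.
\item[(R3)] Either $\rho$ is invertible, or $\ell$ attains its maximum almost surely for some $n$.
\item[(R4)] The second moments of $\ell(\hat\theta)$, of $S(\hat\theta)$ and, in statements involving a penalty, of $\hat b$ are at most $e^{o(n)}$.
\end{enumerate}
Conditions (R1) and (R2) are the usual nondegeneracy and identifiability conditions; compare Ref.~\cite[Theorem 5.7]{vdV}.
Condition (R3) is already implied by the definition of $\hat\theta$ as a maximizer in Ref.~\cite{YY}.
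Condition (R4) is used only on the exponentially rare event in Eq.~\eqref{eq:hoeffding}.
The result is false if it is simply omitted (Section~\ref{sec:demo}), and we also state what remains true without it.

We do not assume that $\Theta$ is compact.
If it is, and $\sigma$ is continuous, then (R2) says only that $\theta_0$ is the unique maximizer of $\eta$.
In that case (R3) is automatic, and so is (R4) for $\ell(\hat\theta)$ and $S(\hat\theta)$.
The two QAIC penalties are then bounded as well, provided that the model is $C^2$ and the Fisher matrix to be inverted is nonsingular throughout $\Theta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Bias and its correction: Log-likelihood approach}\label{sec:LL}

Let $\{\Pi_x\}$ be a tomographically complete measurement with finitely many nonzero elements.
Put $g(x)=\Tr(\Pi_x\rho)$ and $h_\theta(x)=\Tr(\Pi_x\sigma(\theta))$.
For independent outcomes $x_1,\dots,x_n$ with law $g$, let $\hat\theta_C$ maximize
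\[
  \ell_\LL(\theta)=\sum_{\alpha=1}^n\log h_\theta(x_\alpha).
\]
This is Eq.~\eqref{eq:linear} with $T_\alpha$ the indicator vector of $x_\alpha$ and $L(\theta)=(\log h_\theta(x))_x$.
The function $\eta$ is $H(\theta)=\sum_xg(x)\log h_\theta(x)$, and we denote $I$ and $J$ by $I_C$ and $J_C$.
With
\[
  \hat I_{C;ij}(\theta)=\sum_xh_\theta(x)\,\partial_i\log h_\theta(x)\,\partial_j\log h_\theta(x),
\]
the criterion of Ref.~\cite{YY} is
\[
  \mathrm{QAIC}_\LL=-2\ell_\LL(\hat\theta_C)+p+\Tr\bigl(\hat J_Q(\hat\theta_C)\hat I_C(\hat\theta_C)^{-1}\bigr).
\]

\begin{theorem}\label{thm:LL}
Assume \textup{(R1)--(R4)} for $\ell_\LL$.
If $\nabla S(\theta_0)=0$, then
\begin{align}
  \E\bigl[\ell_\LL(\hat\theta_C)-nS(\hat\theta_C)\bigr]
  &=n\bigl(H(\theta_0)-S(\theta_0)\bigr)+\tfrac12\Tr(I_CJ_C^{-1})\notag\\
  &\quad+\tfrac12\Tr(J_QJ_C^{-1}I_CJ_C^{-1})+o(1).\label{eq:biasLL}
\end{align}
If $\rho=\sigma(\theta_0)$, then $\nabla S(\theta_0)=0$, $I_C=J_C$, and
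\begin{equation}\label{eq:QAICLL}
  \E\Bigl[-\frac{\mathrm{QAIC}_\LL}{2n}\Bigr]-\Bigl(\sum_xg(x)\log g(x)-\Tr(\rho\log\rho)\Bigr)
  =\E\bigl[S(\hat\theta_C)\bigr]+o(n^{-1}).
\end{equation}
In this realizable case, \textup{(R2)} may be assumed for $S$ instead of $H$.
Without \textup{(R4)}, both formulas hold for the expectation conditional on $|\delta|\le r$, for every sufficiently small fixed $r>0$.
\end{theorem}

These are the bias formulas (12) and (13) of Ref.~\cite{YY} and the unbiasedness statement that follows Eq.~(16) there.
As in that paper, the general formula \eqref{eq:biasLL} concerns a parameter $\theta_0$ that is both the limit of $\hat\theta_C$ and a stationary point of $S$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Bias and its correction: Classical shadow approach}\label{sec:shadow}

Draw a unitary $U$ from a tomographically complete ensemble, which need not be finite, and measure $U\rho U^\dagger$ in the computational basis.
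If the outcome is $y$, the snapshot is $\hat\rho=\mathcal M^{-1}(U^\dagger|y\rangle\langle y|U)$, where $\mathcal M$ is the linear map $\rho\mapsto\E[U^\dagger|y\rangle\langle y|U]$ \cite{HKP}.
By construction $\hat\rho$ is a bounded Hermitian matrix with mean $\rho$, and its law depends linearly on $\rho$.
We use no other property of it.

For independent snapshots $\hat\rho_1,\dots,\hat\rho_n$, let $\hat\theta_Q$ maximize
\[
  \ell_\sh(\theta)=\sum_{\alpha=1}^n\Tr\bigl(\hat\rho_\alpha\log\sigma(\theta)\bigr).
\]
This is Eq.~\eqref{eq:linear}, for the Hilbert--Schmidt inner product, with
\[
  T_\alpha=(\hat\rho_\alpha,\ \hat\rho_\alpha\otimes\hat\rho_\alpha),\qquad
  L(\theta)=(\log\sigma(\theta),\ 0).
\]
The second component is included so that the penalty depends on the same sample mean as the estimator.
Now $\eta=S$ and $J=J_Q$, and we denote $I$ by $I_Q$.

Write $(\bar\rho,\bar R)$ for the sample mean of the $T_\alpha$.
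Let $R(\theta)$ be the mean of $\hat\rho\otimes\hat\rho$ when the measured state is $\sigma(\theta)$.
The matrices used in Ref.~\cite{YY} can then be written as
\begin{align*}
  \hat J^{\emp}_{Q;ij}(\theta)&=-\Tr\bigl(\bar\rho\,\partial_i\partial_j\log\sigma(\theta)\bigr),\\
  \hat I^{\emp}_{Q;ij}(\theta)&=\Tr\bigl(\bar R\,[\partial_i\log\sigma(\theta)\otimes\partial_j\log\sigma(\theta)]\bigr),\\
  \hat I_{Q;ij}(\theta)&=\Tr\bigl(R(\theta)\,[\partial_i\log\sigma(\theta)\otimes\partial_j\log\sigma(\theta)]\bigr),
\end{align*}
and the two criteria are
\begin{align*}
  \mathrm{QTIC}_\sh&=-2\ell_\sh(\hat\theta_Q)+2\Tr\bigl(\hat I^{\emp}_Q(\hat\theta_Q)\hat J^{\emp}_Q(\hat\theta_Q)^{-1}\bigr),\\
  \mathrm{QAIC}_\sh&=-2\ell_\sh(\hat\theta_Q)+2\Tr\bigl(\hat I_Q(\hat\theta_Q)\hat J_Q(\hat\theta_Q)^{-1}\bigr).
\end{align*}

\begin{theorem}\label{thm:shadow}
Assume \textup{(R1)--(R4)} for $\ell_\sh$.
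Whether or not the model contains $\rho$,
\begin{align}
  \E\bigl[\ell_\sh(\hat\theta_Q)-nS(\hat\theta_Q)\bigr]&=\Tr(I_QJ_Q^{-1})+o(1),\label{eq:biasSh}\\
  \E\Bigl[-\frac{\mathrm{QTIC}_\sh}{2n}\Bigr]&=\E\bigl[S(\hat\theta_Q)\bigr]+o(n^{-1}).\label{eq:QTIC}
\end{align}
If $\rho=\sigma(\theta_0)$, then also
\begin{equation}\label{eq:QAICsh}
  \E\Bigl[-\frac{\mathrm{QAIC}_\sh}{2n}\Bigr]=\E\bigl[S(\hat\theta_Q)\bigr]+o(n^{-1}).
\end{equation}
Without \textup{(R4)}, these formulas hold for the expectation conditional on $|\delta|\le r$, for every sufficiently small fixed $r>0$.
\end{theorem}

These are the bias formula (19) of Ref.~\cite{YY} and the two unbiasedness statements that follow Eq.~(25) there.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical demonstration}\label{sec:demo}

This section is not used in the proof.
It illustrates Theorem~\ref{thm:shadow} and shows that the need for an integrability condition is not caused by our method.

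Let $X,Y,Z$ be the Pauli matrices.
Fix $a\in(0,1)$, put $A=(X-aY)/\sqrt{1+a^2}$ and $\tau=\tanh1$, and consider
\[
  \sigma(\theta)=\frac{\exp(Z\cos\theta+A\sin\theta)}{2\cosh1},\qquad
  \Theta=[-2,2],\qquad\rho=\sigma(0).
\]
Then $S(\theta)=\tau\cos\theta-\log(2\cosh1)$.
Its only stationary point is $\theta_0=0$, and (R1)--(R3) hold.
Under the random Pauli measurement there are six snapshots $(\mathbf 1\pm3P)/2$ with $P\in\{X,Y,Z\}$, each of probability at least $(1-\tau)/6>2^{-5}$.
We find $\hat I_Q(\theta)=3$ and $\hat J_Q(\theta)=\tau$ for every $\theta$.
Since $\Theta$ is compact, Theorem~\ref{thm:shadow} shows that the bias \eqref{eq:biasSh} tends to $3/\tau$ and that Eq.~\eqref{eq:QAICsh} holds.

The empirical penalty behaves differently.
With $z=\Tr(\bar\rho Z)$ and $w=\Tr(\bar\rho A)$,
\[
  \hat J^{\emp}_Q(\hat\theta_Q)=\max_{\theta\in\Theta}\,(z\cos\theta+w\sin\theta)\ge|w|\ge0 .
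\]
Where this vanishes we take the pseudo-inverse, as in the simulations of Ref.~\cite{YY}.
The penalty $\hat b$ of $\mathrm{QTIC}_\sh$ is then always finite and nonnegative.

Consider a sample of size $n=k+m+2$ with $k$ outcomes $X=+1$, $m$ outcomes $Y=+1$, and one outcome each of $Z=+1$ and $Z=-1$.
Suppose that $k\ne am$.
Then
\[
  z=0,\qquad w=\frac{3(k-am)}{n\sqrt{1+a^2}},\qquad
  \hat\theta_Q=\pm\frac\pi2,\qquad
  \hat b=\frac{18/n}{|w|}\ge\frac6{|k-am|}.
\]
Now choose the Liouville number $a=\sum_{j\ge1}1/m_j$, where $m_1=2$ and $m_{j+1}=2^{m_j^2}$.
For $m=m_j$, the integer $k=m\sum_{i\le j}1/m_i$ satisfies $k<m$ and $0<am-k\le2m\,2^{-m^2}$.
The sample above has probability at least $2^{-5n}$, so along these sample sizes
\[
  \frac{\E\hat b}{n}\ \ge\ \frac{3\cdot2^{m^2-10m-10}}{m(2m+2)}\ \longrightarrow\ \infty .
\]
Since the bias converges, Eq.~\eqref{eq:QTIC} fails.
This happens in an analytic, identifiable and realizable model with compact parameter space and constant positive Fisher information.

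The failure is easily repaired.
For a continuous model on a compact $\Theta$ satisfying (R1) and (R2), clip the penalty to $[-n,n]$.
This enforces (R4), and for large $n$ it changes nothing on the event $|\delta|\le r$.
Hence Eq.~\eqref{eq:QTIC} holds for the clipped criterion.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

The bias formulas of Ref.~\cite{YY} and the asymptotic unbiasedness of its three criteria follow from one expansion in a bounded sample mean.
Averaging this expansion requires only the covariance of that mean and Hoeffding's inequality.

The proof relies on the finite dimension of the system, on independent repetitions of a fixed measurement procedure, and on the invertibility of $J$.
These are also the limits of the original result.
In particular, it does not simplify the theory of singular models in Ref.~\cite{YMY}.

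\appendix
\numberwithin{equation}{section}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of the bias}\label{app:bias}

We prove one statement about the objective function \eqref{eq:linear} and then read off both theorems.
The matrix logarithm is smooth on positive definite matrices, so $L$ and $S$ are $C^2$ near $\theta_0$ by (R1).
Write
\[
  F(\theta)=\ell(\theta)/n=\eta(\theta)+\ip{\delta}{L(\theta)}.
\]
This function depends on the sample and on $n$ only through $\delta$.
We regard $\delta$ as a variable in the linear span $V$ of the support of $T_1$.
By Lemma~\ref{lem:conv} in Appendix~\ref{app:conv}, a maximizer exists for small $\delta$, and $\hat\theta\to\theta_0$ as $\delta\to0$.

\subsection{Common expansion}

\begin{proposition}\label{prop:main}
Assume \textup{(R1)--(R3)} and $\nabla S(\theta_0)=0$.
Put
\[
  c=\eta(\theta_0)-S(\theta_0),\qquad
  b=\tfrac12\Tr\bigl((J+J_Q)J^{-1}IJ^{-1}\bigr).
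\]
Let $\hat b$ be a statistic that tends to $b$ as $\delta\to0$, uniformly in $n$ and in the sample, and let
\[
  \Delta=\ell(\hat\theta)-\hat b-nS(\hat\theta)-nc .
\]
Then $\E[\Delta\mid|\delta|\le r]\to0$ as $n\to\infty$, for every sufficiently small $r>0$.
Under \textup{(R4)}, also $\E\Delta\to0$.
\end{proposition}

\begin{proof}
\textbf{Expansion as $\delta\to0$.}
Put $u=\hat\theta-\theta_0$ and $v=J^{-1}\nabla F(\theta_0)$.
Since $\nabla\eta(\theta_0)=0$, the vector $v$ is linear in $\delta$.
The Hessian of $F$ is jointly continuous in $(\delta,\theta)$, so it equals $-J+o(1)$ on the segment from $\theta_0$ to $\hat\theta$.
Thus $0=\nabla F(\hat\theta)=Jv-(J+o(1))u$, which gives $u=v+o(|\delta|)$.
Taylor's formula for $F-S$ now yields
\begin{align}
  (F-S)(\hat\theta)
  &=(F-S)(\theta_0)+u^{\mathsf T}Jv+\tfrac12u^{\mathsf T}(J_Q-J)u+o(|\delta|^2)\notag\\
  &=c+\ip{\delta}{L(\theta_0)}+\tfrac12v^{\mathsf T}(J+J_Q)v+o(|\delta|^2).\label{eq:expansion}
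\end{align}
Define, for all samples,
\[
  W=n\ip{\delta}{L(\theta_0)}+\tfrac n2v^{\mathsf T}(J+J_Q)v-b .
\]
By Eq.~\eqref{eq:expansion} and the assumption on $\hat b$, for each $\varepsilon>0$ there is $r_\varepsilon>0$, independent of $n$, such that
\begin{equation}\label{eq:remainder}
  |\Delta-W|\le\varepsilon\,(1+n|\delta|^2)\qquad\text{whenever }|\delta|\le r_\varepsilon .
\end{equation}

\medskip\noindent\textbf{Expectation.}
The vector $Jv$ is the average of the i.i.d.\ scores $s_\alpha$, which have mean $\nabla\eta(\theta_0)=0$ and covariance $I$.
Hence $n\E[vv^{\mathsf T}]=J^{-1}IJ^{-1}$.
Together with $\E\delta=0$, this gives
\[
  \E W=0\qquad\text{for every }n .
\]
Fix $0<r\le r_1$, let $\chi$ be the indicator of $|\delta|\le r$, and shrink $r_\varepsilon$ so that $r_\varepsilon\le r$.
Since $\delta$ is bounded, $W$ is $O(n)$ uniformly over all samples.
So is $\chi\Delta$, by Eq.~\eqref{eq:remainder} with $\varepsilon=1$.
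Splitting at $|\delta|=r_\varepsilon$ and using $n\E|\delta|^2\le K^2$, we obtain
\[
  |\E[\chi\Delta]|=|\E[\chi\Delta-W]|
  \le\varepsilon(1+K^2)+O(n)\Pr(|\delta|>r_\varepsilon).
\]
The last term tends to zero by Eq.~\eqref{eq:hoeffding}, and $\varepsilon$ is arbitrary.
Thus $\E[\chi\Delta]\to0$, which is the first claim because $\E\chi\to1$.
Under (R4), the Cauchy--Schwarz inequality and Eq.~\eqref{eq:hoeffding} give
\[
  \E|(1-\chi)\Delta|\le e^{o(n)}\Pr(|\delta|>r)^{1/2}\to0 ,
\]
and the second claim follows.
\end{proof}

\subsection{Log-likelihood approach}

\begin{proof}[Proof of Theorem~\ref{thm:LL}]
Proposition~\ref{prop:main} with the constant $\hat b=b$ is Eq.~\eqref{eq:biasLL}.

Let $\rho=\sigma(\theta_0)$.
The quantum relative entropy is nonnegative, so $\theta_0$ maximizes $S$ and $\nabla S(\theta_0)=0$.
Since $g=h_{\theta_0}$ and $\sum_xh_\theta(x)=1$,
\[
  I_C-J_C=\sum_x\nabla^2h_\theta(x)\big|_{\theta=\theta_0}=0 .
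\]
Hence $2b=p+\Tr(J_QI_C^{-1})$.
The function $p+\Tr(\hat J_Q(\theta)\hat I_C(\theta)^{-1})$ is continuous at $\theta_0$ and takes the value $2b$ there.
The penalty of $\mathrm{QAIC}_\LL$ therefore tends to $b$ as $\delta\to0$, and Proposition~\ref{prop:main} gives Eq.~\eqref{eq:QAICLL}.

Finally, suppose that $\rho=\sigma(\theta_0)$ and that (R2) is assumed for $S$.
Pinsker's inequality states that $H(\theta_0)-H(\theta)\ge\frac12\|g-h_\theta\|_1^2$.
So $\theta_0$ maximizes $H$, and $H(\theta)\to H(\theta_0)$ forces $h_\theta\to g$.
By tomographic completeness $\sigma(\theta)\to\rho$.
As $\rho$ is invertible, $S(\theta)\to S(\theta_0)$, and hence $\theta\to\theta_0$.
This is (R2) for $H$.
\end{proof}

\subsection{Classical shadow approach}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Here $\eta=S$, so $\nabla S(\theta_0)=0$, $c=0$ and $b=\Tr(I_QJ_Q^{-1})$.
Proposition~\ref{prop:main} with $\hat b=b$ is Eq.~\eqref{eq:biasSh}.

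The matrices $\hat I^{\emp}_Q$ and $\hat J^{\emp}_Q$ are continuous functions of $(\delta,\theta)$ near $(0,\theta_0)$, where their values are $I_Q$ and $J_Q$.
If $\rho=\sigma(\theta_0)$, the same holds for $\hat I_Q$ and $\hat J_Q$, because $R(\theta)$ is linear in $\sigma(\theta)$.
Since $J_Q$ is invertible, the corresponding penalties tend to $b$ as $\delta\to0$.
Proposition~\ref{prop:main} gives Eqs.~\eqref{eq:QTIC} and \eqref{eq:QAICsh}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the estimators}\label{app:conv}

\begin{lemma}\label{lem:conv}
Assume \textup{(R1)--(R3)}.
For all sufficiently small $\delta\in V$, the function $F$ has a maximizer.
As $\delta\to0$, all maximizers tend to $\theta_0$ uniformly.
\end{lemma}

\begin{proof}
Put $D(\theta)=\eta(\theta_0)-\eta(\theta)\ge0$, and let $G(\theta)$ be the orthogonal projection of $L(\theta)-L(\theta_0)$ onto $V$.
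Since $\mu,\delta\in V$, we have $D=-\ip{\mu}{G}$ and $F-F(\theta_0)=\ip{\mu+\delta}{G}$.
We show below that, for some constant $C$,
\begin{equation}\label{eq:growth}
  |G(\theta)|\le C\,(1+D(\theta))\qquad(\theta\in\Theta).
\end{equation}
Given this, $F(\theta)\ge F(\theta_0)$ implies
\[
  D(\theta)\le\ip{\delta}{G(\theta)}\le C|\delta|\,(1+D(\theta)),
\]
and so $D(\theta)\le2C|\delta|$ once $C|\delta|\le\frac12$.
By (R2), the set $\{F\ge F(\theta_0)\}$ shrinks to $\theta_0$ as $\delta\to0$.
It eventually lies in a closed ball on which $F$ is continuous, and both claims follow.

The bound \eqref{eq:growth} is trivial if $L$ is bounded, as it is for a continuous model on a compact $\Theta$.
In general it follows from either alternative in (R3).

Suppose that $\rho$ is invertible.
The numbers $-\log h_\theta(x)$ are nonnegative, and the matrix $-\log\sigma(\theta)$ is positive semidefinite.
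Hence $\lambda|L(\theta)|\le-\eta(\theta)=D(\theta)-\eta(\theta_0)$, where $\lambda>0$ is $\min_xg(x)$ for the log-likelihood and the least eigenvalue of $\rho$ for the shadow.
This gives Eq.~\eqref{eq:growth}.

Suppose instead that the maximum is attained almost surely for some $n$, and that Eq.~\eqref{eq:growth} fails.
Then there is a sequence $\theta_j$ with $|G(\theta_j)|/(1+D(\theta_j))\to\infty$, along which $G(\theta_j)/|G(\theta_j)|$ converges to a unit vector $N\in V$.
It follows that $|G(\theta_j)|\to\infty$ and $\ip{\mu}{N}=0$.
The variable $\ip{T_1}{N}$ thus has mean zero, and it is not almost surely zero, by the definition of $V$.
Its sample mean $\ip{\mu+\delta}{N}$ is therefore positive with positive probability.
On that event $F(\theta_j)\to\infty$, so no maximum exists.
This is a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
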